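# A Short Proof of the Analog Network Coding Bounds in the Generalized High-SNR Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Liu and Cai gave upper and lower bounds on the rate of analog network coding (ANC) in a layered Gaussian network whose relays are at high SNR in all layers but one. We give a short, self-contained proof of both bounds, with the same scheme and the same constants. The proof never follows a noise through the network: it bounds the total power, computes the signal power, and subtracts. Channel gains are assumed positive. This assumption is implicit in [1], and an example shows that both bounds fail without it. We also recover the two asymptotic results of [1] under explicit scaling assumptions.

## I. Introduction

In analog network coding [5], each relay transmits a multiple of what it receives. The destination then sees a scalar Gaussian channel. Its noise is awkward to estimate, because the noise of one relay travels along many paths and makes the inputs of later relays correlated.

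Marić, Goldsmith and Médard [3] treated layered networks in which every relay has received power at least $1/\delta$. They verify the power constraints, compute the signal amplitude, bound the noise propagated from each layer to each later node, and sum over the layers. The last two steps are restated in [4, Lemma 1 and Corollary 2].

Liu and Cai [1] allowed one layer to violate the high-SNR condition. Their main result is an achievable rate [1, Theorem 3] together with an upper bound [1, Theorem 2] that it approaches. They sketch a proof of achievability in which the noises within each high-SNR layer are treated as dependent, and they omit the details. Following Gastpar and Vetterli [6], they also consider many relays in the last relay layer. The longer paper [2] develops this work and states explicitly that the channel gains are positive.

We show that no estimate of propagated noise is needed. The power constraint, which must be verified anyway, bounds signal plus noise, and the signal is known exactly. Subtracting gives the noise bound up to the exceptional layer. The noise added after that layer does not depend on what the layer sends. We may therefore measure it with a clean test signal and subtract again. These two subtractions replace the propagated-noise lemma, the treatment of dependent noises and the summation over layers, and they give exactly the constants of [1].

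The scheme and the statements of Theorems 1–3 are due to Liu and Cai. Our proofs of Theorems 1 and 2 are condensed forms of theirs, and the signal computation in Lemma 1 comes from [3]. For a single chain of relays, it is familiar that the signal and noise fractions add up to one; see, for example, [7, Lemma 1]. Our contribution is the proof of Theorem 3, which uses this as an inequality on both sides of the exceptional layer. The comparison above is with the sketch in [1] and the argument of [3] as restated in [4]; we have not examined the lower-bound proof in [2].

Section II gives the model and Section III the power bound. Section IV proves the two rate bounds and their limits. Section V tests the constants and the hypotheses on examples, and Section VI concludes.

Logarithms are to base 2, and $\|X\|=(E[X^2])^{1/2}$.

## II. Network Model

The network is a finite directed acyclic graph in which every node lies on a path from the source $S$ to the destination $D$. A link from $j$ to $k$ has gain $h_{j,k}>0$, and $N(k)$ is the set of nodes with a link to $k$. A node $k\ne S$ receives

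$$y_k=\sum_{j\in N(k)}h_{j,k}x_j+z_k. \tag{1}$$

The source sends $x_S=\sqrt{P_S}\,u$, and relay $k$ sends $x_k=\beta_ky_k$ for a real amplification gain $\beta_k$. The variables $u$ and $z_k$ are independent standard Gaussians. As in [1], there is no intersymbol interference and time indices are omitted. Given powers $P_j>0$, the amplification gains are *admissible* if

$$E[x_j^2]\le P_j\quad\text{for all } j\ne D. \tag{2}$$

Every signal in the network is a linear combination of $u$ and the $z_k$.

**Definition 1 (Signal Amplitude and Noise Power).** For such a combination $X$, let $s(X)$ be the coefficient of $u$, and let $W(X)$ be the sum of the squares of the other coefficients. Thus

$$W(X)=E[X^2]-s(X)^2. \tag{3}$$

By the capacity formula for the scalar Gaussian channel [8], the rate of an admissible choice of gains is

$$\tfrac12\log(1+\mathrm{SNR}),\qquad \mathrm{SNR}=\frac{s(y_D)^2}{W(y_D)}.$$

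The *ANC capacity* is the supremum of these rates.

**Definition 2 (Received Power).** For $k\neq S$, let

$$p_k=\sum_{j\in N(k)}h_{j,k}\sqrt{P_j}.$$

The received power at $k$ is $p_k^2$, written $P_{R,k}$ in [1].

## III. A Sufficient Condition for the Power Constraint

If all nodes of $N(k)$ satisfy (2), the triangle inequality applied to (1) gives

$$\|y_k-z_k\|\le p_k,\qquad\text{and hence}\qquad E[y_k^2]\le p_k^2+1, \tag{4}$$

since $z_k$ is independent of $y_k-z_k$. This holds however the inputs are correlated.

**Theorem 1.** *If $\beta_k^2\le P_k/(1+p_k^2)$ at every relay, then the gains are admissible.*

*Proof.* The source satisfies (2). Taking the relays in topological order, (4) gives $E[x_k^2]\le\beta_k^2(1+p_k^2)\le P_k$. ∎

## IV. Upper and Lower Bounds on the ANC Rate

### A. Layered Networks and the Generalized High-SNR Regime

From now on the nodes form layers $\mathcal L_0=\{S\},\mathcal L_1,\dots,\mathcal L_L=\{D\}$, and every link goes from one layer to the next. Fix $l$ with $1\le l\le L-1$, and put

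$$Q=\sum_{j\in\mathcal L_l}p_j^2.$$

This is the quantity $\mathbf P_{R,l}^T\mathbf P_{R,l}$ of [1].

**Definition 3.** The network is in the *generalized high-SNR regime* with parameter $\delta>0$ if $p_k^2\ge1/\delta$ for every relay $k\notin\mathcal L_l$. We write $\rho=1/(1+\delta)$.

In [1] this condition is also imposed at $D$. We do not need it there.

The part of the network after layer $l$ is linear. Whatever that layer transmits,

$$y_D=\sum_{j\in\mathcal L_l}g_jx_j+v, \tag{5}$$

where $g_j$ is the overall gain from the output of $j$ to $D$, and $v$ is a linear combination of the noises of layers $l+1,\dots,L$. Neither $g_j$ nor $v$ depends on what layer $l$ transmits.

### B. Upper Bound on the ANC Capacity

**Theorem 2.** *In a layered network with positive channel gains, the ANC capacity is at most*

$$R_1=\tfrac12\log(1+Q).$$

*Proof.* Take admissible gains and put $\gamma_j=g_j\beta_j$ for $j\in\mathcal L_l$. By (4), $|s(y_j)|\le\|y_j-z_j\|\le p_j$. By (5), the coefficient of $z_j$ in $y_D$ is $\gamma_j$. The Cauchy–Schwarz inequality now gives

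$$s(y_D)^2=\Big(\sum_{j\in\mathcal L_l}\gamma_j\,s(y_j)\Big)^2\le Q\sum_{j\in\mathcal L_l}\gamma_j^2\le Q\,W(y_D).\qquad∎$$

### C. Lower Bound on the Achievable ANC Rate

The scheme of [1] uses the gain

$$\beta_k=\frac{\sqrt{\rho P_k}}{p_k} \tag{6}$$

at every relay outside layer $l$. All the $g_j$ are then positive, and relay $j\in\mathcal L_l$ uses

$$\beta_j=\frac{c_1p_j}{g_j},\qquad c_1=\min_{i\in\mathcal L_l}\frac{g_i}{p_i}\sqrt{\frac{P_i}{1+p_i^2}}. \tag{7}$$

**Theorem 3.** *In a layered network with positive channel gains in the generalized high-SNR regime, the gains (6)–(7) are admissible and achieve a rate of at least*

$$R_2=\frac12\log\left(1+\frac{\rho^{l-1}Q}{(1-\rho^{l-1})Q+c_3}\right),$$

*where*

$$c_3=1+\frac{c_2}{c_1^2Q},\qquad c_2=1+(1-\rho^{L-l-1})\,p_D^2.$$

This is the rate in [1, Eq. (38)]. There $c_2$ is written as $1+\sum_{d=1}^{L-l-1}\delta\rho^dp_D^2$, which is the same number because $\delta\rho^d=\rho^{d-1}-\rho^d$.

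The proof uses the following lemma twice.

**Lemma 1.** *Let $0\le a<b\le L$. Suppose that each $j\in\mathcal L_a$ sends $\sqrt{P_j}\,u$, and that each relay $k$ strictly between layers $a$ and $b$ has $p_k^2\ge1/\delta$ and uses (6). Then, for every $k\in\mathcal L_b$,*

$$s(y_k)=\rho^{(b-a-1)/2}p_k,\qquad \|y_k-z_k\|\le p_k.$$

*Proof.* For $b=a+1$ we have $y_k-z_k=p_ku$. If the claim holds at a relay $k$ of an intermediate layer $i$, then

$$s(x_k)=\rho^{(i-a)/2}\sqrt{P_k},\qquad E[x_k^2]\le\rho P_k(1+p_k^{-2})\le P_k.$$

So (1) and (4) give the claim at layer $i+1$. ∎

*Proof of Theorem 3.* The gains (6) satisfy the condition of Theorem 1 because $\rho(1+p_k^{-2})\le1$. The gains (7) satisfy it by the choice of $c_1$. By (5) and (7),

$$y_D=c_1Y+v,\qquad Y=\sum_{j\in\mathcal L_l}p_jy_j,$$

and $v$ is independent of $Y$.

First apply Lemma 1 with $(a,b)=(0,l)$. It gives $s(Y)^2=\rho^{l-1}Q^2$. The noises of layer $l$ are independent of all the $y_j-z_j$ in that layer, so the lemma and the triangle inequality also give

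$$E[Y^2]=\Big\|\sum_{j\in\mathcal L_l}p_j(y_j-z_j)\Big\|^2+Q\le Q^2+Q.$$

Subtracting as in (3),

$$W(Y)\le(1-\rho^{l-1})Q^2+Q.$$

To bound $v$, let each $j\in\mathcal L_l$ send the test signal $\sqrt{P_j}\,u$ in place of $\beta_jy_j$. By (5), the destination then receives a signal $y_D'$ equal to a multiple of $u$ plus the same $v$. Lemma 1 with $(a,b)=(l,L)$ gives

$$E[v^2]=E[y_D'^{\,2}]-s(y_D')^2\le p_D^2+1-\rho^{L-l-1}p_D^2=c_2.$$

Returning to the actual scheme,

$$\mathrm{SNR}=\frac{c_1^2\,s(Y)^2}{c_1^2\,W(Y)+E[v^2]}\ge\frac{\rho^{l-1}Q}{(1-\rho^{l-1})Q+1+c_2/(c_1^2Q)}.\qquad∎$$

**Remark 1.** The case $l=L$, in which all relays are at high SNR and use (6), is the setting of [3]. It needs only one subtraction: Lemma 1 with $(a,b)=(0,L)$ gives

$$\mathrm{SNR}\ge\frac{\rho^{L-1}p_D^2}{1+(1-\rho^{L-1})p_D^2}.$$

Conversely, in any regime, (4) and $W(y_D)\ge1$ show that admissible gains have $\mathrm{SNR}\le p_D^2$.

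We now turn to the two limits [1, Eqs. (39) and (40)]. Their scaling assumptions are described informally in [1]. Example 3 below shows why they need to be made precise.

**Corollary 1.** *Under the hypotheses of Theorem 3,*

$$0\le R_1-R_2\le\frac12\log\Big(1+(l-1)\delta Q+\frac{c_2}{c_1^2Q}\Big). \tag{8}$$

*Moreover, the following hold for fixed $L$ and $l$.*

*(a) If $Q$ is fixed and $\delta\to0$, then $R_1-R_2\to0$ if and only if $c_2/c_1^2\to0$. In particular, suppose that the graph, the channel gains and the powers of layer $l-1$ are fixed, and that every other power $P_j$ is $\Theta(1/\delta)$. Then $R_1-R_2=O(\delta)$.*

*(b) Suppose that $l=L-1$, that this layer has $n$ relays, and that their values $p_j^2$ and $h_{j,D}^2P_j$ lie between fixed positive constants. Then $R_1-R_2=O(n\delta+1/n)$. So the gap vanishes as $\delta\to0$ and then $n\to\infty$.*

*Proof.* Theorems 2 and 3 give $R_2\le R_1$. By the definitions,

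$$2^{2(R_1-R_2)}=\frac{1+Q}{c_3+Q}\,\big(c_3+(1-\rho^{l-1})Q\big). \tag{9}$$

Since $c_3\ge1$ and $1-\rho^r\le r\delta$ for integers $r\ge0$, (8) follows.

(a) For fixed $Q$, the right side of (9) is $1+Q(c_3-1)/(c_3+Q)+O(\delta)$. This tends to 1 exactly when $c_3\to1$. Under the stated scaling, the gains (6) after layer $l$ are $\Theta(1)$. Hence $g_j=\Theta(1)$ and $c_1^2=\Theta(1/\delta)$. Also $c_2\le1+L\delta p_D^2=O(1)$. Now apply (8).

(b) Here $c_2=1$ and $g_j=h_{j,D}$, so $c_1=\Theta(1)$ and $Q=\Theta(n)$. Again apply (8). ∎

## V. Examples

*Example 1: Equality in Theorem 3*

Let every layer other than $l$ have one node, and let $p_k^2=1/\delta$ at every relay outside layer $l$. Each triangle inequality used to bound $W(Y)$ and $E[v^2]$ then involves positive multiples of a single variable. Each power bound in Lemma 1 is also attained. The scheme therefore has rate exactly $R_2$, for any $L$, any $l$ and any number of relays in layer $l$.

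*Example 2: A negative channel gain*

The model in [1] is stated for real gains, but its three theorems need positivity. Take $L=3$, $l=2$, $\mathcal L_1=\{1,2\}$ and $\mathcal L_2=\{3\}$. Let all powers be $t^2$ with $t>1$. Let $h_{2,3}=-(1-1/t)$, and let all other gains between consecutive layers be 1.

Then $p_1=p_2=p_D=t$ and $p_3=1$, so we may take $\delta=t^{-2}$. The formulas give $R_1=1/2$, and $R_2\to1/2$ as $t\to\infty$. Under the scheme, however, $\beta_3^2=t^2/2$ and

$$y_3=\sqrt\rho\,\big(u+z_1-(1-1/t)z_2\big)+z_3.$$

Thus $E[x_3^2]/P_3\to2$ and $\mathrm{SNR}\to1/3$, so the conclusions of Theorems 1 and 3 fail. The admissible gains $\beta_1=\beta_3=\sqrt\rho$, $\beta_2=0$ give $\mathrm{SNR}\ge\rho^2t^2/3\to\infty$, so the conclusion of Theorem 2 fails too.

*Example 3: Large received power at the destination is not enough*

Take $L=2$, $l=1$, $P_S=1$ and $h_{S,j}=1$ for all relays $j$.

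First let there be two relays, with $h_{1,D}=h_{2,D}=1$, $P_2=1$ and $P_1\to\infty$. Then $Q=2$ and $p_D\to\infty$. Admissibility forces $\beta_2^2\le1/2$, so by Cauchy–Schwarz

$$\mathrm{SNR}=\frac{(\beta_1+\beta_2)^2}{\beta_1^2+\beta_2^2+1}\le1+\frac{\beta_2^2}{1+\beta_2^2}\le\frac43<Q.$$

Next let there be $n$ relays, with $P_j=1$ and $h_{j,D}=j^{-3/4}$. Then $Q=n$ and $p_D^2=\Theta(\sqrt n)\to\infty$, but $\mathrm{SNR}\le p_D^2$ by Remark 1.

In neither case does the ANC capacity approach $R_1$. Both parts of Corollary 1 therefore need an assumption beyond large received powers outside layer $l$.

## VI. Conclusion

For layered networks with positive channel gains, the achievable rate of Liu and Cai follows from one short induction and two subtractions of signal power from total power. Their upper bound follows from the same power estimate and the Cauchy–Schwarz inequality. The argument keeps their constants, needs no high-SNR condition at the destination, and gives the explicit gap (8).
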